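# Approximating the Full SVD of Sparse Matrices with Small Separators at Nearly the Cost of Nested Dissection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a sparse matrix with small separators has an approximate full singular value decomposition (SVD) whose cost, at fixed relative accuracy, is within logarithmic factors of the cost of nested dissection. The input is $A\in\mathbb R^{m\times n}$ with $\|A\|_2\le1$, a dissection tree, and tolerances $\varepsilon$ and $\delta$. A deterministic algorithm, ND-SVD, returns $A=WDP^T+E$. Here $P$ is orthogonal, $D$ is diagonal, the singular values of $W$ lie in $[e^{-\varepsilon},1]$, and $\|E\|_2\le\delta$. Up to additive terms proportional to $\delta$, all singular values are obtained within a factor $e^\varepsilon$, and all truncations are optimal within that factor. No spectral gap is needed for these statements.

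Put $N=m+n$ and $\Lambda=\varepsilon^{-1}\log(3N/\delta)$, and count a dense SVD of order $p$ as $O(p^3)$ operations. For planar sparsity patterns, ND-SVD takes $O(\Lambda^3N^{3/2})$ operations. Its factors occupy $O(\Lambda^2N\log^3N)$ words and can be applied to a vector in that many operations. The exponent of $N$ in the running time cannot be lowered without a faster method for dense singular values. We deduce a fast approximate Fourier transform for every weighted planar graph, and a randomized rank-revealing QR column selection whose leading triangular factor has no additional fill.

**Keywords:** Singular value decomposition, QLP decomposition, rank-revealing decomposition, sparse matrices, nested dissection, deflation.

## 1. Introduction

The SVD gives the numerical rank of a matrix, its four fundamental subspaces, and its best approximation of every rank. Because it is expensive, much work has sought cheaper decompositions that give nearly the same information. Stewart's pivoted QLP [2] is a classical example. Kaloorazi, Liu, Chen and de Lamare [1] replace its pivoting by a Gaussian sketch, so that their Rand-QLP algorithm needs only matrix products and unpivoted QR factorizations.

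For sparse matrices, this does not bring the cost near that of an unpivoted factorization. The real test matrices in [1] are all sparse, but the sketch is dense, and Rand-QLP takes $\Theta(mn^2)$ operations on them. By contrast, nested dissection factors a positive definite matrix of order $N$ with a planar graph in $O(N^{3/2})$ operations and $O(N\log N)$ words [6, 7]. An explicit basis of singular vectors already has $N^2$ entries.

We therefore ask whether an approximate SVD, with all of its vectors, can be obtained at nearly the sparse cost. We show that it can, for every choice of the nonzero values.

### 1.1. Contributions

We develop ND-SVD, which traverses a dissection tree once and applies dense SVDs and unpivoted QR factorizations to small blocks. It produces all singular values and complete left and right bases in product form.

We bound the errors of the singular values, of the four subspaces, and of every rank-$k$ approximation. The singular value and approximation bounds are relative down to a chosen floor $\delta$, which enters the cost only through its logarithm. Only the subspace bounds require a gap.

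For separators of size $O(N^\gamma)$ with $1/2\le\gamma<1$, the cost is $O(\Lambda^3N^{3\gamma})$ with cubic dense kernels. For planar patterns, the best previous general bounds known to us for a decomposition with all vectors are about $N^2$ operations and $N^{3/2}$ words. At fixed $\varepsilon$ and inverse-polynomial $\delta$, we improve both by a factor $N^{1/2}$, up to logarithms. The price is a polynomial dependence on $1/\varepsilon$.

We also show that the planar running-time exponent is optimal relative to the dense problem, and we give two applications.

### 1.2. Organization

Section 2 discusses earlier work and Section 3 describes the algorithm. Section 4 states the error and cost bounds. Section 5 gives the applications and Section 6 concludes. The proofs are in the appendix.

## 2. Related Work

Let $A=U\Sigma V^T$ be a full SVD, with singular values $\sigma_1\ge\sigma_2\ge\cdots$ padded by zeros. A subscript $k$ denotes the first $k$ columns of a factor and $\perp$ denotes the remaining ones. For a diagonal factor, these subscripts denote the leading and trailing blocks. We write $\mathcal R(\cdot)$ for the range.

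Pivoted QLP [2], Rand-QLP [1] and randomized URV [3] produce dense orthogonal factors. So do the diagonalization algorithms that run in nearly matrix multiplication time [3, 4]. Randomized Krylov methods [5] use sparsity, but they store $k$ dense vectors. When $k$ is proportional to $n$, all of these methods need at least quadratic time and space.

Sparse rank detection has its own literature. Heath's method [9] preserves sparsity but can misjudge the numerical rank. Pierce and Lewis [10] use condition estimation within a multifrontal QR factorization, and Foster and Davis [11] check and correct the rank by subspace iteration. Alon and Yuster [12] compute the exact rank over any field in nested dissection time. Inertia counts at many shifts can locate singular values, but they give no bases.

The closest methods are the divide-and-conquer algorithms [13, 14, 15]. The deflation of equal values that we use comes from this work. Gansterer, Ward, Muller and Goddard [16] trade accuracy for speed by relaxing the deflation tolerance. For symmetric matrices with off-diagonal ranks at most $r$, structured versions take about $r^2N$ operations and $rN$ words, up to logarithms [17, 18]. These methods reach high accuracy. A two-dimensional mesh has $r\approx\sqrt N$, which gives the bounds quoted in Section 1.1.

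Other fast methods use more than the sparsity pattern, or compute less. Multilevel substructuring [19] targets the lower part of the spectrum. The method of [20] uses the regularity of elliptic operators, and that of [21] uses localization of eigenvectors.

Two further ideas are borrowed. The effect of multiplicative perturbations on singular values and subspaces was studied by Eisenstat and Ipsen [22]. Splitting a finite-rank coupling among short spectral intervals is the device behind the Weyl–von Neumann theorem [23, Section X.2]. Our contribution is to force deflation by multiplicative perturbations, so that the size of every dense subproblem is bounded in terms of the separators alone, up to a factor depending on the accuracy and the depth.

## 3. Proposed ND-SVD Algorithm

### 3.1. Description

The *graph of $A$* has one vertex for each row and each column, and one edge for each nonzero entry. It has $N=m+n$ vertices.

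A *dissection tree* of a graph is a rooted tree with at most two children per node, together with a partition of the vertices into possibly empty sets $S_v$, one for each node. The two ends of every edge must belong to the same node, or to a node and one of its ancestors. We use the following notation.

- $I_v$ is the union of the sets $S_u$ over the subtree rooted at $v$.
- $\partial_v$ is the set of vertices outside $I_v$ that have a neighbor in $I_v$. They belong to proper ancestors of $v$.
- $f_v=\max\{1,|S_v|+|\partial_v|\}$ is the usual front size.
- $d_v\in\{0,\dots,h-1\}$ is the depth of $v$, where $h\le N$ is the number of levels.

If $u$ is a child of $v$, then $\partial_u\subseteq S_v\cup\partial_v$.

Throughout, $\|A\|_2\le1$, $0<\varepsilon\le1/2$ and $0<\delta\le1/4$. Set
$$
\Lambda=\frac{\log(3N/\delta)}{\varepsilon},\qquad \tau=\frac\delta N,\qquad
\eta_d=\varepsilon\Big(\frac1{2h}+\frac1{4(d+1)^2}\Big).
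$$
Then $\sum_{d=0}^{h-1}\eta_d\le\varepsilon$.

The algorithm transforms $A$ in place, beginning with the deepest level. Each node $v$ passes a set $J_v\subseteq I_v$ of *active* indices to its parent. The other indices of $I_v$ are *finished*.

At node $v$, let $\mathcal F_v$ consist of $S_v$ and the active sets of its children. Partition the current submatrix on $\mathcal F_v\cup\partial_v$ as
$$
\begin{bmatrix}Z&B\\ C&*\end{bmatrix},\tag{1}
$$
where $Z$ has its rows and columns in $\mathcal F_v$. The block $*$ is not touched. If $B$ has $b_c$ columns and $C$ has $b_r$ rows, then $b:=b_c+b_r=|\partial_v|$.

**Algorithm 1 (ND-SVD).** For each node $v$, in order of decreasing depth, perform the following steps.

1. *Diagonalize.* Compute a full SVD of $Z$. Apply its orthogonal factors to the rows and columns of $\mathcal F_v$, so that $Z$ becomes diagonal.
2. *Round.* Set each diagonal entry $s\le\tau$ of $Z$ to zero. For each entry $s>\tau$, let $\hat s$ be the least number of the form $\tau e^{j\eta_{d_v}}$, with $j$ an integer, that is at least $s$. Multiply the corresponding row of $[Z\ \ B]$ by $\hat s/s$.
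3. *Deflate the positive values.* For each distinct value $\hat s$, let $\Gamma$ be the set of diagonal positions that carry it. Compute a full unpivoted QR factorization
$$[\,B(\Gamma,:)\ \ \ C(:,\Gamma)^T\,]=HR .$$
Apply $H^T$ to the rows $\Gamma$ and $H$ to the columns $\Gamma$. Keep the first $\min\{|\Gamma|,b\}$ row–column pairs active and finish the others.
4. *Deflate the zeros.* Among the zero rows of $Z$, use a QR factorization to compress the corresponding part of $B$ into at most $b_c$ rows. Among the zero columns of $Z$, compress $C$ into at most $b_r$ columns in the same way. Keep these indices active and finish the others.

After the root, permute the nonzero entries onto the diagonal in nonincreasing order. The result is $D\in\mathbb R^{m\times n}$. Let $P$ be the product of the column transformations, and let $W$ be the inverse of the product of the row transformations. Both are kept in product form.

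### 3.2. Intuition

After Step 1, every singular vector of $Z$ may be coupled to the boundary. An exact method must in general pass all of them to the parent, so the root problem has order $N$.

A block $\hat sI$, however, is unchanged when the same rotation is applied on both sides. We can use that freedom to concentrate its coupling in $b$ pairs. The other pairs then separate from the entire matrix.

Step 2 creates such blocks by scaling whole rows. This multiplies the matrix on the left by a factor close to the identity, and so changes every singular value by a small *relative* amount. Changing $Z$ alone would not have this property. Because the grid of allowed values is geometric, it covers all scales down to $\tau$ with few points.

## 4. Error Bounds and Computational Cost

### 4.1. Error Bounds

Let $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$ be the diagonal entries of $D$, padded by zeros. The bounds in this subsection hold for every dissection tree.

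#### 4.1.1. Singular values

**Theorem 1.** *In exact arithmetic, ND-SVD gives*
$$
A=WDP^T+E,\qquad \|E\|_2\le\delta,\tag{2}
$$
*where $P$ is orthogonal and all singular values of $W\in\mathbb R^{m\times m}$ lie in $[e^{-\varepsilon},1]$. Consequently, for every $i$,*
$$
e^{-\varepsilon}\hat\sigma_i-\delta\le\sigma_i\le\hat\sigma_i+\delta.\tag{3}
$$
*Suppose instead that the work at each node $v$ is exact for blocks $Z,B,C$ perturbed by a matrix $\Delta_v$, where $\sum_v\|\Delta_v\|_2\le\delta$. Then (2) and (3) hold with $2\delta$ in place of $\delta$. In both cases all intermediate matrices have norm less than $3$.*

*Proof.* See Appendix 7.1.

The second part covers an iterative dense SVD and backward stable QR kernels. The local errors add without amplification.

A factorization $W=QL'$, with $Q$ orthogonal and $L'$ lower triangular, turns (2) into the QLP decomposition $A-E=Q(L'D)P^T$. We leave $W$ in product form because $Q$ and $L'$ are generally dense.

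#### 4.1.2. Distance between subspaces

Let $\operatorname{dist}$ denote the sine of the largest canonical angle.

**Theorem 2.** *Let (2) hold, let $\sigma_k>0$, and suppose that $\psi=\hat\sigma_{k+1}/\sigma_k<1$. Then*
$$
\operatorname{dist}(\mathcal R(V_k),\mathcal R(P_k))\le\frac{3\varepsilon\psi}{1-\psi^2}+\frac{2\delta}{(1-\psi)\sigma_k},
$$
$$
\operatorname{dist}(\mathcal R(U_k),\mathcal R(W_k))\le\frac{3\varepsilon\psi^2}{1-\psi^2}+\frac{2\delta}{(1-\psi)\sigma_k}.
$$
*The same bounds hold for the orthogonal complements. The approximate complements are spanned by $P_\perp$ and by the last $m-k$ columns of $W^{-T}$.*

*Proof.* See Appendix 7.2.

#### 4.1.3. Rank-$k$ approximation error

**Theorem 3.** *Let (2) hold, let $0\le k\le\min\{m,n\}$, and let $\hat A_k$ be either $W_kD_kP_k^T$ or $AP_kP_k^T$. For every $j\ge1$,*
$$
\sigma_j(A-\hat A_k)\le e^\varepsilon\sigma_{k+j}+3\delta .
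$$
*In particular,*
$$
\|A-\hat A_k\|_2\le e^\varepsilon\|\Sigma_\perp\|_2+3\delta,\qquad
\|A-\hat A_k\|_F\le e^\varepsilon\|\Sigma_\perp\|_F+3\delta\sqrt n .
$$

*Proof.* See Appendix 7.3.

### 4.2. Computational Cost

We charge $O(p^\omega)$ operations for a dense product, QR factorization or SVD with dimensions at most $p$. Here $2<\omega\le3$ is fixed. The customary count is $\omega=3$. For faster kernels, which involve randomization and logarithmic factors, see [3, 4].

Call a dissection tree a *$\gamma$-tree* if
$$h\le1+\log_2N\quad\text{and}\quad f_v\le c\,(N/2^{d_v})^\gamma\ \text{ for all }v.$$
Implied constants may depend on $c$, $\gamma$ and $\omega$.

**Theorem 4.** *Put $n_v=\Lambda f_v\min\{h,(d_v+1)^2\}$. In either setting of Theorem 1, the following hold.*

1. *ND-SVD takes $O(\sum_vn_v^\omega)$ operations.*
2. *The factors occupy $O(\sum_vn_v^2)$ words. The same number of operations suffices to apply $W$, $W^{-1}$, $P$ or their transposes to a vector.*
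3. *$P$ is a product of $O(\sum_vn_v^2)$ plane rotations and a signed permutation.*

*For a $\gamma$-tree with $1/2\le\gamma<1$,*
$$
\sum_vn_v^\omega=O(\Lambda^\omega N^{\gamma\omega}),\qquad
\sum_vn_v^2=\begin{cases}O(\Lambda^2N\log^3N),&\gamma=1/2,\\ O(\Lambda^2N^{2\gamma}),&\gamma>1/2.\end{cases}
$$

*Proof.* See Appendix 7.4.

Such trees come from separator theorems by a standard balancing argument, in the style of Bhatt and Leighton [24].

**Lemma 1.** *Let $0<\gamma<1$. Suppose that in every subgraph with $t$ vertices, one can remove at most $c_0t^\gamma$ vertices and leave two mutually nonadjacent parts with at most $2t/3$ vertices each. Then the graph has a $\gamma$-tree, with $c$ depending only on $c_0$ and $\gamma$. For a planar graph, a $\tfrac12$-tree can be found in $O(N\log^2N)$ time.*

*Proof.* See Appendix 7.5.

If $A$ is square, one may instead dissect its symmetrized adjacency graph and keep row $i$ and column $i$ together. This at most doubles the fronts. By a *planar pattern* we mean that either of these two graphs is planar. For $\omega=3$ we obtain the following bounds.

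| Pattern | Operations | Storage and cost per vector |
|---|---|---|
| Planar, or two-dimensional grid | $O(\Lambda^3N^{3/2})$ | $O(\Lambda^2N\log^3N)$ |
| Three-dimensional grid | $O(\Lambda^3N^2)$ | $O(\Lambda^2N^{4/3})$ |

The powers of $N$ are those of nested dissection. The next result shows that the two-dimensional problem of size $N$ contains the dense problem of order about $\sqrt N$.

**Theorem 5.** *Let $M\in\mathbb R^{p\times p}$ with $p\ge2$ and $\|M\|_2\le1$, and put $t=\varepsilon/(3p)$. In $O(p^2)$ operations one can write down a sparse matrix $A'$ of order $2p^2$ that has a $\tfrac12$-tree and satisfies $\|A'\|_2\le3$. Its $p$ smallest singular values $s_1\ge\dots\ge s_p$ obey*
$$
(1-\varepsilon)\,\sigma_j(M)\le\frac{\sqrt p}{t^2}\,s_j\le\sigma_j(M).
$$

*Proof.* See Appendix 7.6.

Suppose that an algorithm attains (3) on matrices with $\tfrac12$-trees in $N^a\Lambda^{O(1)}$ operations, where $a\ge1$. Apply it to $A'/3$ with the floor $\delta t^2/(3\sqrt p)$. This gives all singular values of $M$, with relative error $O(\varepsilon)$ plus absolute error $O(\delta)$, in $p^{2a}(\varepsilon^{-1}\log(p/\delta))^{O(1)}$ operations. An exponent $a<\omega/2$ would thus give a dense exponent below $\omega$.

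## 5. Applications

### 5.1. Fast Fourier Transforms on Planar Graphs

The Fourier basis of a graph is an eigenbasis of its Laplacian. Le Magoarou, Gribonval and Tremblay [25] approximate it by a short product of greedily chosen plane rotations. For planar graphs, our results give such a product with a worst-case guarantee.

**Corollary 1.** *Let $\mathcal L$ be the Laplacian of a simple planar graph with $n\ge2$ vertices and positive edge weights, scaled so that $\|\mathcal L\|_2\le1$. There are a nonnegative diagonal matrix $\Theta$ and an orthogonal matrix $P$ such that*
$$
e^{-2\varepsilon}\Theta-3\delta I\preceq P^T\mathcal LP\preceq\Theta+3\delta I .
$$
*Up to a signed permutation, $P$ is a product of $O(\varepsilon^{-2}n\log^3n\,\log^2(n/\delta))$ plane rotations. Both matrices can be computed in $O(\varepsilon^{-3}n^{3/2}\log^3(n/\delta))$ operations.*

*Proof.* Write $\mathcal L=A^TA$, where $A$ is the weighted incidence matrix. The graph of $A$ is a subdivision of the given graph, so it is planar and $N=O(n)$. By (2),
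$$\|A^TA-PD^TW^TWDP^T\|_2\le2\delta+\delta^2\le3\delta.$$
Take $\Theta=D^TD$, use $e^{-2\varepsilon}I\preceq W^TW\preceq I$, and apply Theorem 4. ∎

### 5.2. Rank-Revealing Sparse QR

Good columns of $A$ can be selected from its leading right singular vectors [26], in particular by determinantal sampling [27, 28]. The product form of $P$ lets us carry out this sampling without forming $P_k$.

**Theorem 6.** *Let $1\le k<n$ and $k\le m$, and put $\varphi=2\sqrt{k(n-k+1)}$. Given the exact-arithmetic output of ND-SVD, a randomized procedure selects $k$ columns in $O(\sum_vn_v^3)$ exact operations. Move these columns to the front, and let $R_{11}$ and $R_{22}$ be the diagonal blocks of the resulting QR factor. With probability at least $3/4$,*
$$
\sigma_j(R_{11})\ge\frac{e^{-\varepsilon}\sigma_j}{\varphi}-2\delta\quad(1\le j\le k),\qquad
\|R_{22}\|_2\le\varphi\,(e^\varepsilon\sigma_{k+1}+3\delta).
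$$
*Fix any ordering of the columns of $A$, and keep the selected columns in that order. Then the symbolic pattern of $R_{11}$ is contained in that of the Cholesky factor of $A^TA$.*

*Proof.* See Appendix 7.7.

For planar patterns, the whole selection costs $O(\Lambda^3N^{3/2})$ operations for any $k$. The statement about fill concerns $R_{11}$ only.

## 6. Conclusion

For matrices with small separators, an approximate full SVD has the same time and storage exponents as nested dissection. One decomposition gives all singular values above the floor $\delta$ to relative accuracy, along with near-optimal approximations of every rank. On planar patterns its bases have nearly linear size at fixed accuracy.

These are complexity results, and we report no experiments. The factor $\Lambda^3$ is large at high accuracy, and we do not claim that its exponent is optimal. The method gives no savings for patterns without small separators.

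## 7. Appendix

### 7.1. Proof of Theorem 1

*Zero structure.* We claim that the algorithm maintains two properties.

(a) Each finished index is a zero row, a zero column, or a member of a finished row–column pair whose only nonzero is their common entry.

(b) If no proper ancestor of $v$ has been processed, then no nonzero entry joins $I_v$ to the complement $O_v$ of $I_v\cup\partial_v$.

Both hold initially. Suppose that we process a node $u$, and that afterwards $v$ still has no processed proper ancestor. Then either $u$ lies in the subtree of $v$, or the two nodes are incomparable. In the first case $\mathcal F_u\subseteq I_v$, and in the second $\mathcal F_u\subseteq O_v$. The step mixes rows within $\mathcal F_u$, mixes columns within $\mathcal F_u$, and alters entries whose indices both lie in $\mathcal F_u$. It therefore preserves (b).

When $u$ is processed, the indices in $I_u\setminus\mathcal F_u$ are already finished. By (a) and (b), the blocks $Z,B,C$ in (1) contain every nonzero in the rows and columns of $\mathcal F_u$. The local transformations are thus transformations of the whole matrix, and they do not affect previously finished indices.

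In Step 3 we have $H^T(\hat sI)H=\hat sI$. The new coupling is
$$[\,H^TB(\Gamma,:)\ \ \ (C(:,\Gamma)H)^T\,]=R.$$
This matrix is upper trapezoidal with $b$ columns, so its rows after the $b$th vanish. The pairs finished in Step 3 are therefore isolated. The rows and columns finished in Step 4 are zero. This proves (a).

At the root $b=0$, so all indices are finished. Permutations then bring the matrix to the diagonal form $D$.

*Errors.* Nodes on one level have disjoint sets $I_v$, and these sets do not meet the boundaries on that level. Their steps are therefore independent. Put $A^{(h)}=A$. The work at depth $d$ has the form
$$
A^{(d)}=X^{(d)}\big(A^{(d+1)}-E^{(d)}\big)P^{(d)}.\tag{4}
$$
Here $P^{(d)}$ is orthogonal. Up to permutations, $X^{(d)}$ and $E^{(d)}$ are block diagonal.

Each block of $X^{(d)}$ is a product of orthogonal matrices and one diagonal matrix with entries in $[1,e^{\eta_d}]$. Hence the singular values of $X^{(d)}$ lie in that interval. Each block of $E^{(d)}$ consists of the singular components discarded in Step 2, so $\|E^{(d)}\|_2\le\tau$.

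Rewrite (4) as
$$A^{(d+1)}=(X^{(d)})^{-1}A^{(d)}(P^{(d)})^T+E^{(d)}$$
and substitute repeatedly. Up to the final permutations, this gives (2) with
$$W=(X^{(h-1)})^{-1}\cdots(X^{(0)})^{-1},\qquad P=P^{(h-1)}\cdots P^{(0)}.$$
Since $\sum_d\eta_d\le\varepsilon$, the singular values of $W$ lie in $[e^{-\varepsilon},1]$. Each $E^{(d)}$ is multiplied only by contractions, so $\|E\|_2\le h\tau\le\delta$.

We have $e^{-\varepsilon}\hat\sigma_i\le\sigma_i(WDP^T)\le\hat\sigma_i$. Weyl's inequality now gives (3).

*Perturbed steps.* A perturbation $\Delta_u$ affects only entries with one index in $\mathcal F_u$ and the other in $\mathcal F_u\cup\partial_u$. It therefore preserves (a). It also preserves (b): if $u$ is in the subtree of $v$, then $\partial_u\subseteq I_v\cup\partial_v$, and if $u$ and $v$ are incomparable, then $\mathcal F_u\cup\partial_u$ does not meet $I_v$.

Absorb the perturbations into the matrices $E^{(d)}$. Then $\sum_d\|E^{(d)}\|_2\le2\delta$, and the same argument applies. In both cases, (4) bounds all intermediate norms by $e^\varepsilon(1+2\delta)<3$. ∎

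### 7.2. Proof of Theorem 2

Put $Y=W^{-T}$. Its singular values lie in $[1,e^\varepsilon]$, and it has the same singular vectors as $W$. Hence
$$\|Y-W\|_2\le e^\varepsilon-e^{-\varepsilon}\le3\varepsilon.$$

Define $x=\|V_k^TP_\perp\|_2$ and $y=\|Y_\perp^TU_k\|_2$. The first distance in the theorem equals $x$. The columns of $Y_\perp$ span $\mathcal R(W_k)^\perp$, and its singular values are at least $1$. The second distance is therefore at most $y$.

Equation (2) gives
$$
\Sigma_kV_k^TP_\perp=U_k^TW_\perp D_\perp+U_k^TEP_\perp,\qquad
Y_\perp^TU_k\Sigma_k=D_\perp P_\perp^TV_k+Y_\perp^TEV_k .
$$
Put $\delta'=2\delta/\sigma_k$. Taking norms and using $e^\varepsilon<2$, we obtain
$$x\le\psi(y+3\varepsilon)+\delta',\qquad y\le\psi x+\delta'.$$
Solving these inequalities yields
$$
x\le\frac{3\varepsilon\psi}{1-\psi^2}+\frac{\delta'}{1-\psi},\qquad
y\le\frac{3\varepsilon\psi^2}{1-\psi^2}+\frac{\delta'}{1-\psi}.
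$$
The distance between two subspaces equals the distance between their orthogonal complements. ∎

### 7.3. Proof of Theorem 3

For either choice of $\hat A_k$, the residual $A-\hat A_k$ differs from $W_\perp D_\perp P_\perp^T$ by a matrix of norm at most $\delta$. Since $\|W_\perp\|_2\le1$, equation (3) gives
$$
\sigma_j(A-\hat A_k)\le\hat\sigma_{k+j}+\delta\le e^\varepsilon(\sigma_{k+j}+\delta)+\delta\le e^\varepsilon\sigma_{k+j}+3\delta .
$$
The norm bounds follow by taking the maximum and the Euclidean norm over $j\le n$. ∎

### 7.4. Proof of Theorem 4

By Theorem 1, every singular value of a block $Z$ is less than $3$. At depth $d$, Step 2 therefore leaves at most
$$\ell_d=\lceil\log(3/\tau)/\eta_d\rceil=O\big(\Lambda\min\{h,(d+1)^2\}\big)$$
distinct positive values. Each contributes at most $2b$ active indices, and Step 4 contributes at most $b$. Hence
$$
|J_v|\le(2\ell_{d_v}+1)\,|\partial_v|.\tag{5}
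$$
This bound does not depend on how many indices $v$ received. Active sets therefore do not accumulate from level to level.

Each child $u$ of $v$ has $|\partial_u|\le f_v$. By (5),
$$|\mathcal F_v|+|\partial_v|\le(4\ell_{d_v+1}+3)f_v=O(n_v).$$

The blocks in (1) are assembled from the blocks passed up by the children and from the original entries joining $S_v$ to $S_v\cup\partial_v$. Assembly and rounding cost $O(n_v^2)$. Steps 1 and 4 cost $O(n_v^\omega)$. Step 3 costs a constant times
$$\sum_\Gamma(|\Gamma|+b)^\omega\le(|\mathcal F_v|+\ell_{d_v}b)^\omega=O(n_v^\omega).$$
This proves the first statement.

The transformations at $v$ act on $O(n_v)$ coordinates and are orthogonal or diagonal. They can be stored, applied or inverted on a vector at cost $O(n_v^2)$. An orthogonal matrix of order $p$ is a product of at most $p(p-1)/2$ plane rotations and a diagonal sign matrix. Moving a sign matrix past a rotation leaves a rotation. This proves the second and third statements.

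A $\gamma$-tree has at most $2^d$ nodes at depth $d$. For fixed $q\ge2$,
$$
\sum_vn_v^q=O\Big(\Lambda^qN^{\gamma q}\sum_{d=0}^{h-1}2^{d(1-\gamma q)}\min\{h,(d+1)^2\}^q\Big).
$$
If $\gamma q>1$, the inner sum is bounded by a constant. If $\gamma=1/2$ and $q=2$, it is at most $h^3$. ∎

### 7.5. Proof of Lemma 1

Order a subgraph with $t$ vertices recursively: first one part, then the other part, then the separator. For any prefix of this order, the edges leaving the prefix are covered by the separators along one branch of the recursion. They are thus covered by at most $c_1t^\gamma$ vertices, where $c_1=c_0/(1-(2/3)^\gamma)$.

We build the tree from the root. At a node with vertex set $I$ and boundary $\partial$, order the subgraph on $I\cup\partial$ as above, and put $t=|I|+|\partial|$.

Slide a window of length $\lfloor t/2\rfloor$ along the order. The first and last windows are disjoint and together miss at most one vertex. At each move, the number of boundary vertices in the window changes by at most one. Some window $\mathcal Y$ therefore contains exactly $\lfloor|\partial|/2\rfloor$ boundary vertices. Both $\mathcal Y$ and its complement then contain at most $\lceil|I|/2\rceil$ vertices of $I$ and at most $\lceil|\partial|/2\rceil$ vertices of $\partial$.

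The edges leaving $\mathcal Y$ have a cover $\mathcal C$ with at most $2c_1t^\gamma$ vertices. Assign $\mathcal C\cap I$ to the node. Give its children the sets $(I\cap\mathcal Y)\setminus\mathcal C$ and $(I\setminus\mathcal Y)\setminus\mathcal C$, which are nonadjacent. Each child has at most $\lceil|\partial|/2\rceil+|\mathcal C|$ boundary vertices.

Choose $K\ge2$ with $K(2^{-\gamma}-\tfrac12)\ge1+6c_1$. At depth $d$ put $x=N/2^d$. If $x<K^{1/(1-\gamma)}$, make the node a leaf and assign all of $I$ to it. Thus $x\ge1$ at every node.

We claim that $|I|\le\lceil x\rceil$ and $|\partial|\le Kx^\gamma$ throughout. The first bound follows from repeated halving. If the second holds at an internal node, then $t\le3x$, and each child has at most
$$(K/2+1+6c_1)x^\gamma\le K(x/2)^\gamma$$
boundary vertices. This proves the claim. It follows that $f_v=O(x^\gamma)$ and $h\le1+\log_2N$.

Planar graphs satisfy the hypothesis with $\gamma=1/2$, and the separator can be found in linear time [8]. Each ordering then costs $O(t\log t)$, so each level costs $O(N\log N)$. ∎

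### 7.6. Proof of Theorem 5

Place two unknowns $x_{ij}$ and $y_{ij}$ at each point of a $p\times p$ grid, and set $y_{i0}=0$. Let $A_1$ have the rows
$$
x_{ij}-x_{i-1,j}\quad(i\ge2),\qquad y_{ij}-y_{i,j-1}-tM_{ij}x_{ij}.
$$
Let $A_2$ have the $p$ rows $y_{ip}$, and let $A'$ be $A_1$ stacked on $tA_2$. Then $A'$ is square of order $2p^2$, and $\|A'\|_2\le2+2t\le3$.

Each grid point carries at most five row or column indices. Nonzeros join only equal or adjacent grid points. A $\tfrac12$-tree for the grid therefore gives one for $A'$.

For $t=0$, the matrix $A_1$ is a direct sum of difference matrices. It has full row rank, and its least singular value is at least $1/p$. The terms in $t$ have norm at most $t$. For the actual $t$, the least singular value is therefore at least $1/(2p)$.

The kernel $\mathcal K$ of $A_1$ consists of the vectors $z(\xi)$, $\xi\in\mathbb R^p$, given by $x_{ij}=\xi_j$ and $y_{ij}=t\sum_{l\le j}M_{il}\xi_l$. Since $|y_{ij}|\le t\|\xi\|$,
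$$
p\|\xi\|^2\le\|z(\xi)\|^2\le(1+\varepsilon)p\|\xi\|^2,\qquad \|A'z(\xi)\|=t^2\|M\xi\|.
$$
Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of the form $\|A'z\|^2$ on $\mathcal K$. By the min–max principle,
$$
\frac{t^4\sigma_j(M)^2}{(1+\varepsilon)p}\le\mu_j\le\frac{t^4\sigma_j(M)^2}{p},\qquad s_j^2\le\mu_j.\tag{6}
$$

For a lower bound, write $z=z_0+z_1$ with $z_0\in\mathcal K$ and $z_1\perp\mathcal K$. Using $\|a+b\|^2\ge(1-\varepsilon)\|a\|^2-\varepsilon^{-1}\|b\|^2$, we get
$$
\|A'z\|^2\ge(1-\varepsilon)\|A'z_0\|^2+\Big(\frac1{4p^2}-\frac{t^2}\varepsilon\Big)\|z_1\|^2
\ge(1-\varepsilon)\|A'z_0\|^2+t^2\|z_1\|^2 .
$$
Since $\mu_1\le t^2$, this gives $s_j^2\ge(1-\varepsilon)\mu_j$. Combine this with (6) and the inequality $(1-\varepsilon)/(1+\varepsilon)\ge(1-\varepsilon)^2$. ∎

### 7.7. Proof of Theorem 6

*Distribution and bounds.* Draw a set $\mathcal S$ of $k$ columns with probability $\det(P_k(\mathcal S,:))^2$, and put $G=P_k(\mathcal S,:)$. Expand $G^{-1}$ by cofactors. Each set of $k-1$ rows lies in $n-k+1$ sets of size $k$, so the Cauchy–Binet formula gives the known bound [27]
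$$\mathbb E\|G^{-1}\|_F^2\le k(n-k+1).$$
By Markov's inequality, $\|G^{-1}\|_2\le\varphi$ with probability at least $3/4$.

On this event, (2) and (3) give
$$
\sigma_j(R_{11})=\sigma_j(A(:,\mathcal S))\ge e^{-\varepsilon}\sigma_j(D_kG^T)-\delta
\ge\frac{e^{-\varepsilon}\sigma_j}{\varphi}-2\delta .
$$
The matrix $\Pi=I(:,\mathcal S)\,G^{-T}P_k^T$ is a projector different from $0$ and $I$. Hence $\|I-\Pi\|_2=\|\Pi\|_2\le\varphi$. We also have $P_k^T(I-\Pi)=0$, and the range of $A\Pi$ lies in the span of the selected columns. Therefore
$$
\|R_{22}\|_2\le\|A(I-\Pi)\|_2=\|A(I-P_kP_k^T)(I-\Pi)\|_2\le\varphi\,(e^\varepsilon\sigma_{k+1}+3\delta),
$$
by Theorem 3.

Symbolic elimination on an induced subgraph, in the inherited order, creates only edges that are present after elimination on the whole graph. This proves the statement about fill.

*Sampling.* We use the following procedure [29]. Perform symmetric Gaussian elimination on $K=P_kP_k^T$ in any fixed order. When the current pivot is $\kappa$, select its index with probability $\kappa$. If the index is rejected, replace the pivot by $\kappa-1$ before eliminating. The resulting pivots are nonzero almost surely, and the selected set has the distribution above. We show how to carry out this elimination in postorder at the stated cost.

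Consider the product of the column transformations in the subtree of $v$. It is an orthogonal matrix on the column indices of $I_v$. Its finished columns, padded by zeros, are columns of $P$. Let $T_v$ consist of its active columns. Let $K_v$ be the sum of $qq^T$ over those finished columns $q$ that belong to $P_k$.

We define a routine $\textsc{Sample}(v,M)$, for a symmetric matrix $M$. It performs the elimination on $K_v+T_vMT_v^T$ and returns
$$
Y_v=T_v^T\big(K_v+T_vMT_v^T-\Xi\big)^{-1}T_v,
$$
where the zero–one diagonal matrix $\Xi$ marks the rejected indices. At the root, $T_v$ is empty and $K_v=K$.

Let $u$ and $u'$ be the children of $v$, omitting any that are absent. Put $\Phi=\operatorname{diag}(T_u,T_{u'},I)$, where $I$ acts on the column indices of $S_v$. Write the local column transformation as $[\,O_1\ \ O_2\,]$, with the active columns first. Then $T_v=\Phi O_1$. Let the zero–one diagonal matrix $\chi$ mark the columns of $\Phi O_2$ that belong to $P_k$, and form
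$$
\widehat M=\begin{bmatrix}O_1MO_1^T+O_2\chi O_2^T&O_1\\ O_1^T&0\end{bmatrix}.
$$
This matrix has order $O(n_v)$, and
$$
\begin{bmatrix}K_v+T_vMT_v^T&T_v\\ T_v^T&0\end{bmatrix}
=\operatorname{diag}(K_u,K_{u'},0,0)+
\begin{bmatrix}\Phi&\\&I\end{bmatrix}\widehat M\begin{bmatrix}\Phi&\\&I\end{bmatrix}^T.\tag{7}
$$

The first diagonal block of (7) is $K_u+T_u\widehat M_{11}T_u^T$. Call $\textsc{Sample}(u,\widehat M_{11})$ to eliminate it. The Schur complement again has the form of the right side of (7), with the block for $u$ deleted and $\widehat M$ replaced by
$$\widehat M_{rr}-\widehat M_{r1}Y_u\widehat M_{1r}.$$
Here $r$ denotes all the remaining blocks.

Treat $u'$ in the same way, and then eliminate the column indices of $S_v$ one at a time. The block that remains is $-Y_v$.

The matrices $T_v$ and $K_v$ are never formed. Each node is visited once and takes $O(n_v^3)$ operations apart from its recursive calls. ∎
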